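# On the strength of normalized disjunctive cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard normalization of the cut generating linear program limits the sum of the Farkas multipliers. It looks neither at the norm of the cut nor at the objective function, and yet it performs well in practice. We ask how far the cut it selects is from the best one on a typical instance. We answer for integer programs with $n$ variables, $\Theta(n)$ Gaussian constraints, and a planted LP optimum whose slacks and dual values are evenly spread. The following holds with probability tending to one, for the elementary disjunction on any variable whose value is bounded away from the integers. The selected cut is asymptotically a deepest one, depth being the distance from the LP optimum to the tightened relaxation. This single cut yields a constant fraction of the bound improvement of the whole lift-and-project closure. In contrast, $\frac12\ln\ln n$ full rounds of Gomory mixed-integer cuts yield a vanishing fraction of it.

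**Mathematics Subject Classification** 90C10 · 90C11 · 60D05

## 1 Introduction

Let

$$\min\{cx : Ax\ge b,\ x\in\mathbb Z^n\}\tag{1}$$

be an integer program whose matrix has rows $a_1,\dots,a_m$ and columns $A_1,\dots,A_n$, and let $x^*$ be an optimal vertex of $P:=\{x\in\mathbb R^n:Ax\ge b\}$. A fractional component $x^*_p$ violates the elementary disjunction

$$x_p\le\pi_0\quad\text{OR}\quad x_p\ge\pi_0+1\tag{2}$$

with $\pi_0=\lfloor x_p^*\rfloor$. We write $Q_p$ for the convex hull of the points of $P$ that satisfy (2). Following Balas [2], cuts $\gamma x\ge\gamma_0$ valid for $Q_p$ are obtained from the Cut Generating Linear Program (CGLP). It maximizes the violation $\gamma_0-\gamma x^*$ over multipliers $u,v,u_0,v_0\ge0$ subject to

$$\gamma=uA-u_0e_p=vA+v_0e_p,\tag{3}$$

$$\gamma_0=ub-u_0\pi_0=vb+v_0(\pi_0+1),\tag{4}$$

where $e_p$ is the $p$-th unit vector. These constraints are homogeneous, so a normalization has to be added. The *trivial* one is

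$$u_0+v_0=1.\tag{5}$$

The other two that we study have the form

$$\sum_{i=1}^m w_i(u_i+v_i)+u_0+v_0=1.\tag{6}$$

The choice $w_i=1$ is the *Standard Normalization Condition* (SNC) of Balas [3]. The choice $w_i=\|a_i\|$ is the *Euclidean Normalization* (EN) of Fischetti, Lodi and Tramontani [10].

The Gomory Mixed-Integer (GMI) cut is a basic CGLP solution (Balas and Perregaard [4]), and it is optimal under (5) by [10, Theorem 2]. The experiments in [10] show a clear advantage of SNC over (5), which is attributed there to the lower rank and the sparsity of SNC cuts. On the other hand, the same paper gives small examples in which SNC ranks the CGLP vertices wrongly and returns a weak cut. This leaves a natural question. *Is the wrong ranking the rule or the exception, and how much of the available strength does SNC typically obtain?*

We answer it for a Gaussian matrix with $\Theta(n)$ rows of norm about one and a planted optimal vertex. The model is specified in Sect. 2.2. In its basic case, where slacks and dual values are evenly spread over intervals of constant length, our results read as follows.

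| Cuts | Depth | Bound improvement |
|---|---|---|
| All cuts from all elementary disjunctions | $\Theta(n^{-1/6})$ for the deepest | $\Theta(1)$ |
| One SNC or EN cut | $1-o(1)$ times the best for its disjunction | $\Theta(1)$ |
| One round of GMI cuts | $O(n^{-1/2}\ln^{1/2}n)$ each | $O(n^{-1/2}\ln^{3/4}n)$ |
| $\frac12\ln\ln n$ rounds of GMI cuts | – | $o(1)$ |

These statements hold with probability tending to one, and the SNC or EN cut may come from any variable whose value is bounded away from the integers. Moreover, the SNC violation of *every* violated CGLP vertex is asymptotically proportional to its depth.

Earlier guarantees on the selected cut require a different separation problem. Cadoux [7] computes deepest cuts by Euclidean projection onto $Q_p$. Conforti and Wolsey [9] and Serra [14] obtain facets or supporting hyperplanes by using a point of the hull. Probabilistic comparisons of cuts are due to Basu, Cornuéjols and Molinaro [5] and to He, Ahmed and Nemhauser [12]. They concern split and triangle cuts in corner relaxations, which contain only the constraints of one basis, whereas our effect comes from the remaining constraints. The optimal value of Gaussian linear programs is studied in [1,15], and the lift-and-project closure is evaluated computationally by Bonami [6]. We know of no earlier theorem showing that SNC cuts are nearly optimal, or that they outperform GMI cuts on random instances.

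Section 2 fixes the model and the tools, and Sect. 3 describes the multipliers of violated cuts. Depth is treated in Sect. 4, the bound improvement of one cut in Sect. 5, and rounds of GMI cuts in Sect. 6.

## 2 The setting

We use $\|\cdot\|$ for the Euclidean and the operator norm. The operations $|\cdot|$, $\min$ and $[\,\cdot\,]_+=\max\{\cdot,0\}$ act componentwise.

### 2.1 Cuts as kernel vectors

We begin with a standard parametrization of the CGLP (cf. [4,10]), valid for any system and any $x^*\in P$ with $x_p^*$ fractional. Let $s:=Ax^*-b$ and $\eta:=x_p^*-\pi_0$, and define

$$L_p:=\{\lambda\in\mathbb R^m:\lambda A_q=0\text{ for all }q\ne p\},$$

$$V(\lambda):=\eta(1-\eta)\lambda A_p-(1-\eta)[\lambda]_+s-\eta[-\lambda]_+s .$$

**Lemma 1** *For a solution of (3)–(4), let $\lambda:=u-v$ and $\mu:=\min\{u,v\}$. Then $\lambda\in L_p$, $\lambda A_p=u_0+v_0$, and the violation is $V(\lambda)-\mu s$. Conversely, if $\lambda\in L_p$, $V(\lambda)>0$ and $\mu\ge0$, then $(\lambda,\mu)$ arises from a unique solution, and $|\lambda|s\le\lambda A_p$.*

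*Proof* The two expressions in (3) agree if and only if $\lambda A=(u_0+v_0)e_p$. Given this, and since $b=Ax^*-s$, those in (4) agree if and only if $v_0=\eta\lambda A_p-\lambda s$. Solving for $u_0$ and $v_0$ gives

$$\eta u_0=V(\lambda)+[\lambda]_+s,\qquad(1-\eta)v_0=V(\lambda)+[-\lambda]_+s .$$

Hence the violation $\eta u_0-us$ equals $V(\lambda)-\mu s$, and $V(\lambda)>0$ makes $u_0$ and $v_0$ positive. The last claim follows from $\eta(1-\eta)\le\min\{\eta,1-\eta\}$. □

Two facts from [10] can be read off the lemma. Under (6), an optimal solution with positive violation has $\mu=0$, since otherwise we could drop $\mu$ and scale up. Under (5), the violation is at most $\eta(1-\eta)$, and at a vertex the GMI cut attains this value. Therefore *optimal solutions under (5) use only constraints that are tight at the vertex*.

**Definition 2** The *depth* of a cut is the distance from $x^*$ to $\{x\in P:\gamma x\ge\gamma_0\}$. The *gain* of a set of cuts is the increase of the LP value when they are added to $P$.

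The depth of a cut valid for $Q_p$ is at most $\operatorname{dist}(x^*,Q_p)$, and the cut through the projection of $x^*$ onto $Q_p$ attains this bound. By separation and Farkas Lemma, a violated cut has

$$\text{depth}=\sup\frac{\gamma_0-\gamma x^*-\mu's}{\|\gamma+\mu'A\|},\tag{7}$$

where the supremum is over the $\mu'\ge0$ that make the numerator positive.

### 2.2 The random model

We plant an optimal primal–dual pair, in the spirit of Todd [17]. Fix a constant $\beta\ge3$ and let $3n\le m\le\beta n$. The entries of $A$ are independent normal variables with mean $0$ and variance $1/n$. The first $n$ rows form the matrix $B$ and the others form $N$. Vectors of $\mathbb R^m$ are split accordingly, as in $s=(s_B,s_N)$.

The point $x^*$, the slacks $s$ and the dual vector $y$ are deterministic, with $s_B=0$, $y_N=0$ and

$$\frac{rl}{\beta n}\le s_{n+l}\le\frac{\beta rl}{n}\quad(1\le l\le m-n),\qquad\frac{i}{\beta n}\le y_i\le\frac{\beta i}{n}\quad(1\le i\le n).\tag{8}$$

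The scale $r=r(n)$ of the slacks satisfies $r\sqrt n\to\infty$ and $r\le n^{1/5}$. The table in Sect. 1 is the case $r=1$. We set $b:=Ax^*-s$ and $c:=yA$, so that $x^*$ is almost surely the unique LP optimum. An index $p$ is *eligible* if the fractional part of $x_p^*$ lies in $[1/\beta,1-1/\beta]$.

Condition (8) is what independent sampling produces. Suppose the slacks are uniform in $[0,r]$ and the duals are uniform in $[0,1]$. After sorting, (8) holds with probability arbitrarily close to one if $\beta$ is large. This follows by writing uniform order statistics as ratios of sums of exponential variables and using the strong law of large numbers.

All variables are free and surplus variables are treated as continuous. Hence the GMI cut from the tableau row of $x_p$ is the solution with $\lambda=(e_pB^{-1},0)$ and $\mu=0$.

Three parameters are used throughout:

$$k:=\lfloor(n/r)^{2/3}\rfloor,\qquad\rho:=k^{-3/2},\qquad j_0:=\lceil\sqrt n\ln n\rceil .$$

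Informally, $k$ is the number of slack constraints worth using in a cut. We have $k=o(n)$ and $\rho k^3/n=(1+o(1))/r$. For large $n$ we also have

$$j_0/k\le n^{-1/33},\qquad \rho l/(2\beta)\le s_{n+l}\le2\beta\rho l.\tag{9}$$

We always take $n$ large. The letter $C$ denotes positive constants that depend only on $\beta$ and may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. Our bounds are uniform in the indices involved, so polynomially many events of the second kind may be intersected.

### 2.3 Tools

The following facts are standard [13,18].

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- A function of a uniform matrix in $SO(n)$ that is 1-Lipschitz in the Frobenius norm deviates from its mean by $t$ with probability at most $Ce^{-nt^2/C}$.
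- The singular values of a standard Gaussian $f\times d$ matrix, $f\ge d$, lie within $\sqrt d+t$ of $\sqrt f$ with probability at least $1-2e^{-t^2/2}$.
- For $\tau\le1$, the unit sphere of $\mathbb R^d$ has a $\tau$-net with at most $(3/\tau)^d$ points.

In particular, w.o.p. $\|B\|\le3$, $\|A\|\le C$, and all rows have norm $1+o(1)$. By Wendel's theorem [19] and $m\ge3n$, w.o.p. the rows positively span $\mathbb R^n$. Then $P$ is bounded and $0x\ge-1$ is a nonnegative combination of the constraints, so (3)–(4) describe all inequalities valid for $Q_p$.

Our main tool is Gordon's comparison inequality [11], in the form that follows from [16, Theorem II.1(i)]. Let $T\subset\mathbb R^f$ be compact, and let $G\in\mathbb R^{f\times d}$, $g\in\mathbb R^d$ and $h\in\mathbb R^f$ have independent standard normal entries. Then, for all $t$,

$$\Pr\Big(\min_{\xi\in T}\|\xi G\|\le t\Big)\le2\Pr\Big(\min_{\xi\in T}\big(\|g\|\|\xi\|-\xi h\big)\le t\Big).\tag{10}$$

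We bound the right-hand side by soft thresholding, as is customary in compressed sensing [8]. For a vector $z=(z_1,z_2,\dots)$ and $j>0$, let

$$X_j(z):=\sum_l\frac lj|z_l|,\qquad Z_j(z):=\Big(\sum_l\big[\,|z_l|-l/j\,\big]_+^2\Big)^{1/2}.$$

In these expressions a subvector such as $\lambda_N$ is indexed from $1$. The Cauchy–Schwarz inequality gives

$$\sum_l|z_l||z'_l|\le Z_j(z)\|z'\|+X_j(z'),\qquad\|z\|_1\le\sqrt j\,\|z\|+X_j(z).\tag{11}$$

The function $Z_j$ is 1-Lipschitz. Comparison with an integral gives $\mathbb E Z_j(h)^2\le j\,\mathbb E|h_1|^3/3<0.54j$ for a standard Gaussian $h$. Hence

$$\Pr\big(Z_j(h)>\sqrt j\big)\le e^{-j/30}.\tag{12}$$

Finally, we write $\zeta:=\mathbb E|h_1|=0.797\ldots$

## 3 What does a violated cut look like?

The space $L_p$ has dimension proportional to $n$ and contains vectors of very different shapes. We show that those giving violated cuts all resemble a Gaussian vector supported on the tight rows. The next lemma is stated so that it can also be applied to primal points in Sect. 5.

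**Lemma 3** *Let $n\le f<m$ and $j_0\le j\le n$. Write vectors of $\mathbb R^m$ as $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^f$. Let $L\subset\mathbb R^m$ be a uniformly distributed subspace of codimension $f$ or $f-1$. Let $\mathcal T\subset\mathbb R^f$ be a fixed closed set that contains a standard Gaussian vector w.o.p. Then, w.o.p., for every $\xi\in L$ of norm $\sqrt f$ there is $h\in\mathcal T$ with*

$$\|\xi-(h,0)\|^2\le11\big(j+X_j(\xi'')\big).$$

*Proof* Let $T$ be the compact set of vectors of norm $\sqrt f$ whose squared distance from $\mathcal T\times\{0\}$ is at least $11(j+X_j(\xi''))$. Represent $L$ as the left kernel of a Gaussian matrix. By (10) with $t=0$, it suffices to show that w.o.p. no $\xi\in T$ satisfies $\xi h\ge\sqrt f\|g\|$, where $h=(h',h'')$.

Since $j\ge\sqrt n\ln n$, w.o.p. we have

$$h'\in\mathcal T,\qquad\|h'\|^2\le f+j,\qquad\sqrt f\|g\|\ge f-j,\qquad Z_j(h'')^2\le j .$$

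Obtain $\tilde h$ from $h$ by replacing each $h''_l$ with $\operatorname{sign}(h''_l)[\,|h''_l|-l/j\,]_+$. Then $\|\tilde h\|^2\le f+2j$.

Suppose that $\|\xi\|=\sqrt f$ and $\xi h\ge\sqrt f\|g\|$. Then $\xi\tilde h\ge f-j-X_j(\xi'')$, and so $\|\xi-\tilde h\|^2\le4j+2X_j(\xi'')$. As $\|\tilde h-(h',0)\|^2\le j$, we get $\|\xi-(h',0)\|^2\le10j+4X_j(\xi'')$. Thus $\xi\notin T$. □

**Lemma 4** *W.o.p., the following holds for all $p$, all integers $j\in[j_0,n]$ and all $\lambda\in L_p$ of norm $\sqrt n$. With $E:=(j+X_j(\lambda_N))^{1/2}$,*

$$\|\lambda_N\|+|\lambda A_p|+Z_j(\lambda_B)\le CE,\qquad\Big|\sum_{i\le t}|\lambda_i|-\zeta t\Big|\le C\sqrt t\,E\quad(1\le t\le n).$$

*Proof* Fix $p$ and $j$, and condition on a column $A_p$ with $\|A_p\|\le C$. The space $L_p$ is independent of $A_p$ and uniformly distributed, with codimension $n-1$. Let $\mathcal T$ consist of the $h\in\mathbb R^n$ with

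$$|(h,0)A_p|\le\sqrt j,\qquad Z_j(h)\le\sqrt j,\qquad\Big|\sum_{i\le t}|h_i|-\zeta t\Big|\le\sqrt{tj}\quad(1\le t\le n).$$

By Gaussian concentration and (12), Lemma 3 applies with $f=n$. So $\lambda$ is within distance $\sqrt{11}E$ of some $(h,0)$ with $h\in\mathcal T$. This bounds $\|\lambda_N\|$. The other estimates follow because the three functions defining $\mathcal T$ have Lipschitz constants $C$, $1$ and $\sqrt t$. □

**Corollary 5** *W.o.p., for all $p$ and all $\lambda\in L_p$ with $\|\lambda\|=\sqrt n$ and $|\lambda|s\le2\lambda A_p$,*

$$X_k(\lambda_N)\le Ck,\qquad\|\lambda_N\|+\lambda A_p+Z_k(\lambda_B)\le C\sqrt k,\qquad\Big|\sum_{i\le t}|\lambda_i|-\zeta t\Big|\le C\sqrt{tk}\quad(t\le n).$$

*This covers every $\lambda\in L_p$ of norm $\sqrt n$ with $V(\lambda)>0$. For such $\lambda$ and $\mu=0$, the left-hand side of (6) is uniformly $(1+o(1))\zeta n$, for both SNC and EN.*

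*Proof* Let $X:=X_k(\lambda_N)$. By (9) and Lemma 4,

$$\frac{X}{2\beta\sqrt k}\le|\lambda|s\le2\lambda A_p\le C\sqrt{k+X}.$$

Hence $X\le Ck$, and Lemma 4 with $j=k$ gives the other estimates. By Lemma 1 they apply when $V(\lambda)>0$. In that case $\|\lambda_B\|_1=\zeta n+O(\sqrt{nk})$, while $\|\lambda_N\|_1\le Ck$ by (11) and $u_0+v_0\le C\sqrt k$. It remains to recall that $k=o(n)$ and $w_i=1+o(1)$. □

Thus, on violated cuts with $\mu=0$, normalization (6) essentially fixes the Euclidean norm of $\lambda$. We next compare the violations that can be reached with and without slack constraints.

**Lemma 6** *W.h.p., the following hold.*

(a) *For every eligible $p$, every optimal solution under SNC or EN, rescaled so that $\|\lambda\|=\sqrt n$, has $V(\lambda)\ge\sqrt k/C$.*

(b) *For every $p$, the vectors of $L_p$ with $\lambda_N=0$ form a line. A generator $\lambda^p$ of norm $\sqrt n$ satisfies $|\lambda^pA_p|\le2\sqrt{\ln n}$, and $\sum_{i\le j}|\lambda^p_i|\ge j/2$ for $\ln^2n\le j\le n$.*

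*Proof* (a) Let $t:=\lfloor\delta k\rfloor$ for a small constant $\delta>0$. The vectors of $L_p$ supported on the first $n+t$ rows form a uniform $(t+1)$-dimensional subspace of $\mathbb R^{n+t}$, independent of $A_p$. Let $\lambda$ be the projection of $A_p$ onto it, rescaled to norm $\sqrt n$.

Then $\lambda A_p$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^{t+1}$. By rotational invariance, $\lambda$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^{n+t}$. So, w.o.p., $\lambda A_p\ge\sqrt t/2$ and $\|\lambda_N\|\le2\sqrt t$. By (9), $|\lambda|s\le4\beta\rho t^2\le4\beta\delta^{3/2}\sqrt t$. Since $\eta(1-\eta)\ge1/(2\beta)$, for small $\delta$ we obtain

$$V(\lambda)\ge\Big(\frac1{4\beta}-4\beta\delta^{3/2}\Big)\sqrt t\ge\sqrt k/C .$$

By the last claim of Corollary 5, a rescaled optimal solution has at least $1-o(1)$ times this value.

(b) The line is spanned by $(e_pB^{-1},0)$. It is uniform in $\mathbb R^n\times\{0\}$ and independent of $A_p$. Hence $|\lambda^pA_p|$ is the absolute value of a standard normal variable, and it exceeds $2\sqrt{\ln n}$ with probability at most $2n^{-2}$. Moreover, $|\lambda^p_B|$ is distributed as $\sqrt n\,|h|/\|h\|$ for a standard Gaussian $h$, and $\zeta>1/2$. Concentration and a union bound complete the proof. □

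## 4 The SNC ranking is right

To pass from violation to depth we must control the denominator in (7). The difficulty is that $\lambda$ depends on $A$. The next lemma shows that the denominator is nevertheless almost the same for all relevant $\lambda$. Its proof follows Milman's proof of Dvoretzky's theorem (see [13]), applied to the singular vectors of $B$ with small singular values. For $\tau>0$, let

$$\mathcal N_\tau:=\{\nu\in\mathbb R^m_+:\|\nu_N\|_1\le\tau\sqrt n\,\|\nu\|\}.$$

**Lemma 7** *For every $\varepsilon\in(0,1/20)$ there is $\tau>0$ such that, w.h.p., some number $\varphi\in[1/5,3]$ has the following property. For every unit vector $\lambda\in\mathbb R^n$ with $\|\lambda B\|\le\tau^2$:*

(a) *there is $\nu\in\mathbb R^n$ with $\nu\ge|\lambda|$ and $\|\nu B\|\le\varphi+\varepsilon$;*

(b) *$\|\nu A\|\ge\varphi-\varepsilon$ for all $\nu\in\mathcal N_\tau$ with $\nu_B\ge|\lambda|$.*

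*Proof* Let $\delta:=\varepsilon/100$. We take $\tau\le\delta/32$ sufficiently small in terms of $\delta$ and $\beta$.

*Step 1: nonnegative combinations are not short.* For $h\in\mathbb R^{m-n}$ let

$$W(h):=\sqrt\tau+n^{-1/2}\big\|[\,|h|-\tau^{-1/2}]_+\big\|.$$

Then

$$|\nu_Nh|\le\sqrt n\,W(h)\|\nu\|\qquad\text{for all }\nu\in\mathcal N_\tau.\tag{13}$$

For standard Gaussian $h$, the mean of $W(h)$ tends to $0$ with $\tau$, uniformly in $n$. So for small $\tau$,

$$\Pr(W(h)>2\delta)\le e^{-\delta^2n/2}.\tag{14}$$

Apply (10) to $\sqrt nA$ and the unit vectors of $\mathcal N_\tau$. W.h.p. $\|g\|\ge0.99\sqrt n$, and all these vectors satisfy $\nu h\le\|[h_B]_+\|+2\delta\sqrt n\le0.75\sqrt n$. Hence, w.h.p.,

$$\|\nu A\|\ge\|\nu\|/5\qquad\text{for all }\nu\in\mathcal N_\tau.\tag{15}$$

For a unit vector $\lambda$, let $F(\lambda):=\min\{\|\nu B\|:\nu\ge|\lambda|\}$. If (15) holds and $\|B\|\le3$, then $F$ is 3-Lipschitz, takes values in $[1/5,3]$, and coincides with

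$$\tilde F(\lambda,B):=\min\{\|(|\lambda|+\mu)B\|:\mu\ge0,\ \|\mu\|\le15\}.$$

*Step 2: $F$ is almost constant.* By rotational invariance, we may write a singular value decomposition $B=U\Sigma U'$ with $U$ uniform in $SO(n)$ and independent of $\Sigma$. Let $I:=\{i:\Sigma_{ii}\le\tau\}$. If $\lfloor3\tau n\rfloor$ columns of $B$ are deleted, the least singular value of the remaining matrix is w.h.p. at least $1-\sqrt{1-3\tau}-o(1)>\tau$. By interlacing, $|I|\le3\tau n$. Condition on a $\Sigma$ with this property and with $\|\Sigma\|\le3$. If $I$ is empty, the lemma is vacuous.

For a unit vector $\xi$ supported on $I$, let

$$\Phi_\xi(U):=\tilde F(\xi U^T,U\Sigma)=\tilde F(\xi U^T,B).$$

This function of $U$ is 51-Lipschitz. We claim that its mean varies by at most $32\tau$ as $\xi$ varies. For $|I|=1$ this is clear, since $\Phi_\xi=\Phi_{-\xi}$. Otherwise any other such vector can be written as $\xi'=\xi O^T$, where $O\in SO(n)$ fixes the coordinates outside $I$. Then

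$$\Phi_\xi(UO)=\tilde F(\xi'U^T,UO\Sigma),\qquad\|O\Sigma-\Sigma\|\le2\tau .$$

So $|\Phi_\xi(UO)-\Phi_{\xi'}(U)|\le32\tau$, and the claim follows because $UO$ is distributed as $U$.

Fix a $\tau$-net of these vectors $\xi$ with at most $(3/\tau)^{3\tau n}$ points, and let $\Lambda$ be its image under $\xi\mapsto\xi U^T$. Each $\Phi_\xi$ is within $\delta$ of its mean, except with probability $Ce^{-\delta^2n/C}$. For small $\tau$ a union bound applies. Thus, w.h.p., the values of $F$ on $\Lambda$ differ by at most $3\delta$. Let $\varphi$ be one of them.

Let $\lambda$ be as in the statement. The part of $\lambda U$ outside $I$ has norm at most $\tau$, so $\|\lambda-\lambda'\|\le3\tau$ for some $\lambda'\in\Lambda$. Hence $F(\lambda)\le\varphi+3\delta+9\tau$, which proves (a).

*Step 3: slack rows do not help.* For $\lambda'\in\Lambda$, let $d$ be the unit vector in the direction of the shortest point of the convex set $\{\nu'B:\nu'\ge|\lambda'|\}$. Then $\nu'Bd\ge F(\lambda')$ for all $\nu'\ge|\lambda'|$. These vectors $d$ are independent of $N$. By (14) and a union bound, w.h.p. all of them satisfy $W(\sqrt nNd)\le2\delta$.

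Let $\nu$ be as in (b). If $\|\nu\|>15$, then $\|\nu A\|\ge3\ge\varphi$ by (15). Otherwise take $\lambda'$ as in Step 2 and $\nu':=\nu_B-|\lambda|+|\lambda'|$. By (13),

$$\|\nu A\|\ge\nu'Bd-9\tau-|\nu_NNd|\ge\varphi-3\delta-9\tau-30\delta\ge\varphi-\varepsilon .\qquad□$$

We can now state the first main result. Part (i) covers all violated CGLP vertices, since in these $u$ and $v$ have disjoint supports [4,10].

**Theorem 8** *Consider the model of Sect. 2.2 with SNC or EN, and fix $\varepsilon>0$. W.h.p. there is a number $\kappa=\Theta(\sqrt n)$ such that the following hold for all eligible $p$.*

(i) *For every normalized violated solution with $\min\{u,v\}=0$, the ratio of depth to violation lies between $(1-\varepsilon)\kappa$ and $(1+\varepsilon)\kappa$.*

(ii) *Every optimal solution has depth at least $(1-\varepsilon)\operatorname{dist}(x^*,Q_p)$, and $\operatorname{dist}(x^*,Q_p)=\Theta(\sqrt{k/n})$.*

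(iii) *The GMI cut, and every other optimal cut under (5), has depth at most $C\sqrt{\ln n/n}$.*

*Proof* Apply Lemma 7 with a small $\varepsilon'>0$. Take any violated solution $(\lambda,\mu)$, scaled so that $\|\lambda\|=\sqrt n$, and let $\nu:=u+v=|\lambda|+2\mu$. By Corollary 5,

$$\|\lambda_B\|=(1-o(1))\sqrt n,\qquad\|\lambda_BB\|\le\lambda A_p+\|N\|\|\lambda_N\|\le C\sqrt k .$$

So Lemma 7 applies to the unit vector $\lambda_B/\|\lambda_B\|$.

From $\mu s<V(\lambda)\le C\sqrt k$ and (9) we get $X_k(\mu_N)\le Ck$. Then (11) gives $\|\nu_N\|_1\le\sqrt k\|\nu\|+Ck\le C\sqrt k\|\nu\|$, and so $\nu\in\mathcal N_\tau$. Adding the two expressions in (3),

$$2\gamma=\nu A+(v_0-u_0)e_p,\qquad|v_0-u_0|\le\lambda A_p\le C\sqrt k.\tag{16}$$

Lemma 7(b) now yields $2\|\gamma\|\ge(\varphi-2\varepsilon')\sqrt n$. The same bound holds for every vector $\gamma+\mu'A$ in (7), because it comes from the violated solution $(\lambda,\mu+\mu')$. Therefore

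$$\text{depth}\le\frac{2V(\lambda)}{(\varphi-2\varepsilon')\sqrt n}.\tag{17}$$

Suppose now that $\mu=0$. By Lemma 7(a) there is $\mu'\ge0$ with $\mu'_N=0$ and $\|(|\lambda_B|+2\mu'_B)B\|\le(\varphi+\varepsilon')\sqrt n$. We have $\mu's=0$ and $\||\lambda_N|N\|\le C\sqrt k$. So (7) and (16) give

$$\text{depth}\ge\frac{2V(\lambda)}{(\varphi+2\varepsilon')\sqrt n}.\tag{18}$$

By Corollary 5, once $(\lambda,0)$ is scaled to satisfy (6), its violation is $(1+o(1))V(\lambda)/(\zeta n)$. For small $\varepsilon'$ this proves (i), with $\kappa:=2\zeta\sqrt n/\varphi$.

Let $V^*$ be the maximum of $V$ over the vectors of $L_p$ of norm $\sqrt n$. By Corollary 5, a rescaled optimal solution has $V(\lambda)\ge(1-o(1))V^*$. By Corollary 5 and Lemma 6(a), $V^*=\Theta(\sqrt k)$. Applying (18) to an optimal solution and (17) to a deepest cut proves (ii).

Finally, an optimal solution under (5) has $\lambda=\pm\lambda^p$ after rescaling. Thus (iii) follows from (17) and Lemma 6(b). □

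Eligibility was used only for the lower bound on $V^*$. In particular, the upper bounds on depth hold for every fractional variable.

## 5 One cut goes a long way

A deep cut need not move the LP bound, and the CGLP does not see $c$. To estimate the gain we need to understand the nearly optimal points of $P$. For $x\in\mathbb R^n$ write

$$\sigma:=A(x-x^*),\qquad Y(x):=\sum_{i\le n}i\,\sigma_i .$$

Then $x\in P$ if and only if $\sigma\ge-s$. For such $x$, (8) gives

$$\frac{Y(x)}{\beta n}\le cx-cx^*\le\frac{\beta\,Y(x)}{n}.\tag{19}$$

We use the level sets $P[j]:=\{x\in P:Y(x)\le\rho j^3\}$. The level $\rho j^3$ corresponds to an objective increase of order $(j/k)^3/r$.

### 5.1 Nearly optimal points

**Lemma 9** *W.o.p., the following hold for all integers $j\in[j_0,k]$ and all $x\in P[j]$.*

(a) $\|\sigma_B\|\le C\rho j^{3/2}$.

(b) *$\sum_l|z_l||\sigma_{n+l}|\le C\rho j\big(\sqrt t\,\|z\|+X_t(z)\big)$ for all $z\in\mathbb R^{m-n}$ and all integers $t\in[j,n]$.*

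(c) *The sum of $l^2$ over the rows $n+l$ that are tight at $x$ is at most $Cj^3$.*

*Proof* The column space of $A$ is uniformly distributed, with codimension $f:=m-n$. Fix $j$ and apply Lemma 3 to this space, with the rows of $N$ as the first block. Let $\mathcal T$ consist of the $h\in\mathbb R^f$ such that $Z_t(h)\le\sqrt t$ for all integers $t\in[j,n]$, and at least $100j$ of the first $1000j$ entries are at most $-1$. This set is admissible by (12) and because $\Pr(h_1\le-1)>0.15$.

Let $x\in P[j]$ with $x\ne x^*$, and put $D:=\|\sigma\|/\sqrt f$. Since $X_j(\sigma_B)\le\rho j^2$, the lemma applied to $\sigma/D$ gives $h\in\mathcal T$ with

$$\|\sigma_B\|^2+\|\sigma_N-Dh\|^2\le11(D^2j+D\rho j^2).\tag{20}$$

Suppose that $D\ge4000\beta\rho j$. Then feasibility and (9) give $\sigma_{n+l}\ge-D/2$ for $l\le1000j$. So the left-hand side of (20) is at least $25D^2j$, while the right-hand side is at most $22D^2j$. This contradiction shows that $D\le C\rho j$.

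Hence both sides of (20) are at most $C\rho^2j^3$, which proves (a). By (11),

$$\sum_l|z_l||\sigma_{n+l}|\le D\big(\sqrt t\,\|z\|+X_t(z)\big)+C\rho j^{3/2}\|z\|,$$

which proves (b).

For (c), let $z_l:=l$ if row $n+l$ is tight at $x$, and $z_l:=0$ otherwise. By (9) and (b),

$$\frac{\|z\|^2}{2\beta}\le Cj\Big(\sqrt t\,\|z\|+\frac{\|z\|^2}t\Big).$$

The choice $t=\lceil4\beta C\rceil j$ absorbs the last term into the left-hand side and gives $\|z\|^2=O(j^3)$. □

### 5.2 Points that survive

Upper bounds on the gain come from cheap points that no cut removes. We construct a cheap point with some room in the constraints of smallest dual value, and then give a test for this room to suffice.

**Lemma 10** *There is a constant $\varepsilon_0>0$ such that, w.o.p., for every integer $j$ with $\ln^2n\le j\le\varepsilon_0n$ there is a point $x$ with $Y(x)\le C\rho j^3$ and*

$$\sigma_i\ge\varepsilon_0\rho j\quad(i\le j),\qquad\sigma_i=0\quad(j<i\le n),\qquad\sigma_N\ge-s_N/2.$$

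*Proof* Restrict $x-x^*$ to the $j$-dimensional kernel of rows $j+1,\dots,n$. In a suitably scaled orthogonal basis of this kernel, the other rows form a standard Gaussian matrix $H$ with $j$ columns. We need $z\in\mathbb R^j$ with $Hz\ge q:=(\varepsilon_0\rho j\mathbf 1,-s_N/2)$.

If there is none, Farkas Lemma gives a unit vector $\xi=(\xi',\xi'')\ge0$ with $\xi q\ge0$ and $\xi H=0$. Let $T$ be the set of all nonnegative unit vectors with $\xi q\ge0$. By (9), each $\xi\in T$ has $X_{j/100}(\xi'')\le400\beta\varepsilon_0\sqrt j$. This is at most $0.05\sqrt j$ for small $\varepsilon_0$. By (11) and (12), w.o.p. all $\xi\in T$ satisfy

$$\xi h\le\|[h']_+\|+Z_{j/100}(h'')+0.05\sqrt j\le(0.75+0.1+0.05)\sqrt j<\|g\|.$$

By (10), a solution $z$ exists w.o.p.

It remains to bound $Y$. Let $H'$ consist of the rows of $H$ that come from $a_{n+1},\dots,a_{n+Kj}$, where $K$ is a large constant and $\varepsilon_0\le1/K$. For a fixed unit vector $z'$, we have $\|[-H'z']_+\|\ge0.6\sqrt{Kj}$ except with probability $e^{-Kj/C}$. Moreover, $\|H'\|\le2\sqrt{Kj}$ w.o.p. For large $K$, a union bound over a $0.1$-net shows that w.o.p.

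$$\|[-H'z']_+\|\ge0.4\sqrt{Kj}\,\|z'\|\qquad\text{for all }z'.$$

For our solution $z$, the entries of $[-H'z]_+$ are at most $\beta\rho Kj$. Hence $\|z\|\le C\rho j$. The first $j$ rows of $H$ form a matrix of norm at most $3\sqrt j$ w.o.p., so $Y(x)\le j^{3/2}\|\sigma_B\|\le3j^2\|z\|\le C\rho j^3$. □

**Lemma 11** (a) *Let $S$ be a set of rows and let $\omega_i\ge0$ for $i\in S$. Suppose that $\lambda A_p\le\sum_{i\in S}\omega_i|\lambda_i|$ for all $\lambda\in L_p$ supported on $S$. Then there is $d\in\mathbb R^n$ with $d_p=1$ and $|a_id|\le\omega_i$ for all $i\in S$.*

(b) *Suppose that $d_p=1$ and that $x+d$ and $x-d$ satisfy a system of linear inequalities. Then $x$ satisfies every cut derived from that system and a disjunction (2), for any $\pi_0$.*

*Proof* Part (a) is Farkas Lemma for the system $|a_id|\le\omega_i$, $i\in S$, in the unknowns $d_q$, $q\ne p$. In (b), the point $x$ satisfies the system by convexity. Either $x$ satisfies the disjunction, or both $x-d$ and $x+d$ do. □

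### 5.3 The gain of a single cut

The *lift-and-project closure* is obtained by adding to $P$ all cuts from all disjunctions (2), for every $p$ and every integer $\pi_0$.

**Theorem 12** *In the model of Sect. 2.2, w.h.p.:*

(i) *for every eligible $p$, each optimal cut under SNC or EN has, on its own, gain at least $1/(Cr)$;*

(ii) *the lift-and-project closure has gain at most $C/r$.*

*Proof* (i) Scale the optimal solution so that $\|\lambda\|=\sqrt n$, and recall that $\mu=0$. By (3), $\gamma=(v_0u+u_0v)A/(u_0+v_0)$. Hence $\gamma(x-x^*)\le\sum_i|\lambda_i||\sigma_i|$ for every $x$.

Let $j:=\lfloor\delta k\rfloor$ for a small constant $\delta>0$, and let $x\in P[j]$. By (11), Corollary 5 and Lemma 9(a),

$$\sum_{i\le n}|\lambda_i|\sigma_i\le Z_k(\lambda_B)\|\sigma_B\|+X_k(\sigma_B)\le C\sqrt k\,\rho j^{3/2}+\rho j^3/k\le C\delta\sqrt k .$$

By Corollary 5 and Lemma 9(b) with $z=\lambda_N$ and $t=k$,

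$$\sum_{i>n}|\lambda_i||\sigma_i|\le C\rho jk\le C\delta\sqrt k .$$

On the other hand, $\gamma_0-\gamma x^*=V(\lambda)\ge\sqrt k/C$ by Lemma 6(a). For small $\delta$, the cut is therefore violated by every point of $P[j]$. By (19), its gain is at least $\rho j^3/(\beta n)\ge1/(Cr)$.

(ii) Let $j:=Kk$ for a large integer constant $K$, and take $x$ from Lemma 10. Put $\omega_i:=\varepsilon_0\rho j$ for $i\le j$, and $\omega_i:=s_i/2$ for $i>j$. We check the hypothesis of Lemma 11(a), with $S$ the set of all rows, for any $p$ and any $\lambda\in L_p$ of norm $\sqrt n$.

If $|\lambda|s\ge2\lambda A_p$, there is nothing to prove. Otherwise Corollary 5 gives $\lambda A_p\le C\sqrt k$ and, for large $K$, $\sum_{i\le j}|\lambda_i|\ge j/2$. Then, again for large $K$,

$$\sum_i\omega_i|\lambda_i|\ge\varepsilon_0\rho j^2/2=\varepsilon_0K^2\sqrt k/2\ge\lambda A_p .$$

So for every $p$ there is $d$ with $d_p=1$ and $x\pm d\in P$. By Lemma 11(b), $x$ belongs to the closure. By (19), $cx-cx^*\le C/r$. □

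## 6 Tight constraints are not enough

It is remarked in [10] that the restriction to tight constraints imposed by (5) can weaken the cuts. We now quantify this for the protocol used in the experiments of that paper.

Let $x^0:=x^*$. In round $t$, for each fractional component of $x^{t-1}$ we add an optimal cut under (5), for instance the GMI cut. The CGLP is written for the current system, earlier cuts included. Then $x^t$ is any optimal vertex of the new LP.

Later rounds do reach some of the originally slack constraints, as these become tight. The proof below bounds the speed at which this can happen.

**Theorem 13** *In the model of Sect. 2.2, w.h.p. and for all choices of optimal cuts and vertices:*

(i) *the first round has gain at most $C(\ln n/k)^{3/4}/r$;*

(ii) *for $1\le R\le\frac12\ln\ln n$, the first $R$ rounds together have gain at most $CR^4n^{-4^{-R}/11}/r$.*

*Both quantities are a vanishing fraction of the gain of any single cut in Theorem 12(i).*

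*Proof* (i) Let $j:=\lceil Kk^{3/4}\ln^{1/4}n\rceil$ for a large constant $K$, and take $x$ from Lemma 10. By Lemma 6(b), for every $p$,

$$\varepsilon_0\rho j\sum_{i\le j}|\lambda_i^p|\ge\varepsilon_0K^2\sqrt{\ln n}/2\ge|\lambda^pA_p| .$$

Apply Lemma 11(a) with $S=\{1,\dots,n\}$, taking $\omega_i=\varepsilon_0\rho j$ for $i\le j$ and $\omega_i=0$ otherwise. It gives $d$ with $d_p=1$ such that $x\pm d$ satisfy the first $n$ constraints. The cuts of the first round use no other constraints, so $x$ satisfies them. By (19), the gain is at most $C(j/k)^3/r$.

(ii) For large integer constants $K$ and $K'$, chosen below, define

$$j_t:=K'\big\lceil KR\,k^{3/4}j_{t-1}^{1/4}\big\rceil\qquad(t=1,\dots,R).$$

By induction and (9),

$$j_t/k\le(2KK'R)^{4/3}\,n^{-4^{-t}/33}.\tag{21}$$

Since $4^R\le(\ln n)^{0.7}$, the right-hand side tends to zero uniformly for $t\le R$. In particular, $j_0\le j_1\le\dots\le j_R\le k$.

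We show by induction that the LP after round $t$ is feasible and that $x^t\in P[j_t]$. This is clear for $t=0$. For $t=R$ it gives the claim, by (19) and (21).

Assume the statement for $0,\dots,t-1$. Put $\ell:=j_{t-1}$ and $j:=j_t/K'$, so that $j\ge KR\ell$. Let $S$ be the set of original rows that are tight at one or more of $x^0,\dots,x^{t-1}$. It contains the first $n$ rows, and Lemma 9(c) gives

$$\sum_{l\ge1:\ n+l\in S}l^2\le CR\ell^3 .$$

Let $\lambda\in L_p$ have norm $\sqrt n$ and support in $S$. Apply Lemma 4 with parameter $\ell$. By the Cauchy–Schwarz inequality,

$$E^2=\ell+X_\ell(\lambda_N)\le\ell+C\sqrt{R\ell}\,\|\lambda_N\|\le\ell+C\sqrt{R\ell}\,E .$$

Hence $E\le C\sqrt{R\ell}$. It follows that $|\lambda A_p|\le C\sqrt{R\ell}$ and, for large $K$, that $\sum_{i\le j}|\lambda_i|\ge j/2$. With $\omega:=\varepsilon_0\rho j/R$ we obtain, for large $K$,

$$\omega\sum_{i\le j}|\lambda_i|\ge\frac{\varepsilon_0\rho j^2}{2R}\ge\frac{\varepsilon_0K^2R\sqrt\ell}2\ge\lambda A_p .$$

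By Lemma 11(a), for every $p$ there is $d^p$ with $d^p_p=1$, $|a_id^p|\le\omega$ for $i\le j$, and $a_id^p=0$ for all other $i\in S$.

For an integer $q\ge0$, let $\Omega_q$ be the set of points that satisfy the constraints in $S$ and have $\sigma_i\ge q\omega$ for $i\le j$. We claim that for $q\le t$ every point of $\Omega_q$ satisfies all cuts of the first $q$ rounds. This is trivial for $q=0$. If $q\ge1$ and $x\in\Omega_q$, then $x$ and $x\pm d^p$ lie in $\Omega_{q-1}$. By induction on $q$, they satisfy the constraints in $S$ and the cuts of the first $q-1$ rounds. A cut of round $q$ uses only constraints that are tight at $x^{q-1}$, and all of them are of these two kinds. So Lemma 11(b) proves the claim.

The point $x$ that Lemma 10 provides for $j$ lies in $P\cap\Omega_R\subseteq P\cap\Omega_t$. It is therefore feasible after round $t$. By (19) and the optimality of $x^t$,

$$Y(x^t)\le\beta^2Y(x)\le C\rho j^3\le\rho j_t^3$$

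for large $K'$. None of the constants $C$ in this induction depends on $K$, $K'$, $R$ or $t$, so the choices of $K$ and $K'$ are legitimate. □

### 6.1 Comments

*Rank and sparsity.* The cuts compared in Theorems 12(i) and 13(i) all have rank one. Moreover, almost surely every nonzero vector of $L_p$ has at least $n$ nonzero entries, so no violated cut uses fewer constraints than the GMI cut. The advantage proved here is thus additional to those identified in [10]. It arises because nearly tight constraints raise the violation by a factor of order $\sqrt k$, up to a logarithm, at a given norm of $\lambda$.

*Scaling.* EN is invariant under scaling of the rows [10, Lemma 9]. Hence Theorems 8 and 12 hold for EN after an arbitrary positive rescaling of the instance. They also hold for SNC after a deterministic rescaling by factors in $[1/\beta,\beta]$. Indeed, this amounts to using weights $w_i\in[1/\beta,\beta]$ in (6). It suffices to add the condition $|\sum_{i\le n}w_i(|h_i|-\zeta)|\le\sqrt{nj}$ to the set $\mathcal T$ in Lemma 4. The constant $\zeta n$ in Corollary 5 then becomes $\zeta\sum_{i\le n}w_i$, and only the value of $\kappa$ changes.

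*Limits of the analysis.* The model is dense, nondegenerate and without variable bounds, so it says nothing about cut strengthening or about structured instances. The constant fraction in Theorem 12 is not computed. The bound in Theorem 13(ii) decays very slowly when $R$ is large, and we do not know how many rounds of GMI cuts are actually needed to match one SNC cut.
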